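# Innovated interaction screening without class labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Innovated interaction screening finds the variables that enter the quadratic part of a Gaussian Bayes rule by comparing transformed features across classes. We ask whether these variables can be found when no class label is observed. Suppose that $K$ centered Gaussian classes in dimension $p$ have at most $q$ interaction variables, each of strength at least $\rho$. For fixed $K$ and $q$, we prove that the minimax sample size for exact recovery is of order $\rho^{-(8-8/K)}\log p$. The exponent thus stays below 8 however many classes there are, in contrast to the exponents for estimating a mixture. When the number of classes is unrestricted, the minimax sample size is of order $q^4\rho^{-8}\log p$, sharply in all three parameters. This rate is attained in polynomial time without knowledge of $K$, $q$ or $\rho$. These results require no sparsity of the precision matrices and no lower bound on the class probabilities. We also show that the exponent is unbounded in $K$ once the class means may differ.

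## 1. Introduction

Subpopulations can differ in the way their features covary while agreeing in their average levels. Two subtypes of a disease, for instance, may show the same mean gene expression but different coregulation. The Bayes rule is then driven by interactions, and it is of interest to know which variables take part in them. Often the subtypes have not yet been discovered, so that no labels are available.

For labeled data, Fan, Kong, Li and Zheng [8] introduced innovated interaction screening (IIS), building on the innovated transform [10] and a statistic of Jiang and Liu [14]. They showed that a feature is an interaction variable exactly when its variance differs between the two classes after multiplication by one of the class precision matrices. Their theory requires both precision matrices to be sparse. Jiang, Wang and Leng [15] and Cai and Zhang [6] later avoided this requirement by estimating the difference of the two matrices directly, and Li and Liu [16] developed a stepwise method. All of these procedures need labels.

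Variable selection without labels has been studied in model-based clustering [20]. The rates of Azizyan, Singh and Wasserman [1] and of Verzelen and Arias-Castro [22] concern classes with a common covariance matrix, which have no interactions. One could first estimate the mixture, but this becomes very expensive as $K$ grows. Accuracy $\varepsilon$ can require $\varepsilon^{-(4K-2)}$ observations even for one-parameter components [12]; see [11, 23, 24] for Gaussian mixtures. Non-Gaussian component analysis [2, 9, 21] avoids estimating the components. Its guarantees, however, presuppose a quantified departure from normality. How large a departure an interaction variable must produce is the main question here.

A simple example shows why the answer depends on $K$. Take two equally likely classes in which $Z_1$ and $Z_2$ are standard normal with correlation $b$ and $-b$, respectively. Then $\operatorname{cov}(Z_1^2,Z_2^2)=2b^2$, which is visible from about $b^{-4}$ unlabeled observations. Now add a third equally likely class in which the two features are independent, with variances $1+h$ and $1-6b^2/h$. The covariance of the squares vanishes exactly. What remains is an excess kurtosis of $Z_2$ of order $b^4/h^2$ and a sixth-order cumulant of order $b^2h$. For $h=b^{2/3}$, both are of order $b^{8/3}$. Additional classes can therefore mask an interaction variable. We determine how far this masking can go; see Table 1.

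**Table 1.** Sample size for exact recovery of $q$ interaction variables of strength $\rho$ among centered classes. Except in the last row, $q$ is fixed.

| Setting | Sample size | Status |
|---|---|---|
| Two classes, labeled | $\rho^{-2}\log p$ | sufficient, by [6] |
| Two classes, unlabeled | $\rho^{-4}\log p$ | minimax |
| Three classes, unlabeled | $\rho^{-16/3}\log p$ | minimax |
| $K$ classes, unlabeled | $\rho^{-(8-8/K)}\log p$ | minimax |
| Any number of classes, unlabeled | $q^4\rho^{-8}\log p$ | minimax |

This paper makes four contributions. First, we prove a sharp inequality that limits the masking achievable with $K$ classes. Second, we give label-free procedures for dense precision matrices, together with matching lower bounds. Third, we show that for two centered, well-conditioned Gaussian classes with few interaction variables, the signal strength assumed in [8] already makes labels unnecessary. Fourth, we show that main effects change the picture: the exponent becomes 6 for two classes and is at least $2K$ in general.

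Section 2 sets up the model and states the population results. Section 3 presents the screening procedures, and Section 4 establishes their optimality. Section 5 contains some discussion. All proofs are in Section 6.

## 2. Model setting and motivation

We observe $n$ independent copies of $\mathbf z=(Z_1,\ldots,Z_p)^T$, where
$$\mathbf z\mid\Delta\sim N(0,\Sigma_\Delta)\tag{1}$$
and the label $\Delta$ is not observed. The label takes at most $K\ge2$ values. We write $K=\infty$ when its law is arbitrary. Let $\Omega_\Delta=\Sigma_\Delta^{-1}$, and define the strength of the $j$th feature and the set of interaction variables by
$$\rho_j^2=E\|(\Omega_\Delta-E\Omega_\Delta)e_j\|^2,\qquad \mathcal I=\{j:\rho_j>0\}.$$
Here $e_j$ is the $j$th coordinate vector and $\|\cdot\|$ is the Euclidean or spectral norm. Thus $j\in\mathcal I$ exactly when $Z_j$ appears in the quadratic part of a log-likelihood ratio between classes. For two classes with probabilities $\pi$ and $1-\pi$, we have $\rho_j^2=\pi(1-\pi)\|(\Omega_2-\Omega_1)e_j\|^2$, and $\mathcal I$ is the set studied in [8].

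Throughout, the eigenvalues of $\Sigma_\Delta$ lie in $[1/\tau,\tau]$ for a known constant $\tau\ge4$. The letters $C,C_1,C_2,\ldots$ denote positive constants that depend only on $\tau$ and, in statements about finite $K$, on $K$.

The transforms $\Omega_k\mathbf z$ used by IIS are not available without labels. We use the pooled transform $\Theta\mathbf z$ instead, where $\Sigma=E\Sigma_\Delta$ and $\Theta=\Sigma^{-1}$. Its covariance matrix in class $\Delta$ is $\Theta+A$, with
$$A=\Theta(\Sigma_\Delta-\Sigma)\Theta .$$
The random matrix $A$ is symmetric, has mean zero and satisfies $\|A\|\le\tau^3$.

**Proposition 1.** *The rows and columns of $A$ outside $\mathcal I$ vanish almost surely, and $E\|Ae_j\|^2\ge\tau^{-4}\rho_j^2$ for every $j$.*

The fluctuations of $A$ show up in cumulants. Consider any transformed features $\widetilde Z_j=v_j^T\mathbf z$, and put $u_j=\Sigma v_j$ and $B_{j\ell}=u_j^TAu_\ell$. The Gaussian fourth-moment formula, applied given $\Delta$, yields
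$$\kappa_{j\ell}:=E\widetilde Z_j^2\widetilde Z_\ell^2-E\widetilde Z_j^2\,E\widetilde Z_\ell^2-2(E\widetilde Z_j\widetilde Z_\ell)^2=E(B_{jj}B_{\ell\ell}+2B_{j\ell}^2).\tag{2}$$
The two terms on the right can cancel, as they do in the Introduction. However, $\kappa_{jj}=3EB_{jj}^2$, so the Cauchy–Schwarz inequality gives
$$2EB_{j\ell}^2\le\kappa_{j\ell}+\tfrac13(\kappa_{jj}\kappa_{\ell\ell})^{1/2}.\tag{3}$$
Any cancellation therefore leaves a trace in the kurtosis of $\widetilde Z_j$. Kurtosis has long been used to reveal clusters [19]. Inequality (3) shows that an interaction of size $\rho$ forces a fourth cumulant of size at least of order $\rho^4$, for any number of classes.

For finite $K$, higher cumulants give more. The next inequality is the source of the exponent $8-8/K$. In it, $(a,b,c)$ plays the role of $(A_{\ell\ell},A_{j\ell},A_{jj})$.

**Proposition 2.** *Let $(a,b,c)$ be a mean-zero random vector taking at most $K$ values in $[-M,M]^3$, and let $V(s)=a+2bs+cs^2$. Suppose that for some $\epsilon>0$,*
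$$|E\{V'(s)V(s)^m\}|\le\epsilon\qquad\text{for all }|s|\le1\text{ and }1\le m\le K-1 .$$
*Then $Eb^2\le C\epsilon^{K/(2K-2)}$, where $C$ depends only on $K$ and $M$.*

The constant depends neither on the class probabilities nor on the distances between classes.

## 3. Sampling properties of label-free screening

### 3.1. Technical assumptions

We assume $q\ge2$, $p\ge\max\{2q,32\}$ and $0<\rho\le1$, and write $\epsilon_n=\sqrt{(\log p)/n}$.

**Condition 1 (Sparsity).** $|\mathcal I|\le q$.

**Condition 2 (Signal strength).** $\rho_j\ge\rho$ for every $j\in\mathcal I$.

The matrices $\Omega_\Delta$ may be completely dense. The classes may also overlap so heavily that the labels cannot be reconstructed.

We denote by $\widehat\Sigma$ the sample second-moment matrix. The moments entering cumulant estimates are estimated by the median of block means, as specified in Lemma 1.

### 3.2. Screening with an arbitrary number of classes

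A dense $\Theta$ cannot be estimated accurately when $p\gg n$. By Proposition 1, though, the cumulants (2) depend on $\Sigma v_j$ only through its coordinates in $\mathcal I$. A rough inverse in the maximum norm is therefore enough.

Let $\lambda=C_1\epsilon_n^{1/2}$. Compute $\widehat\Sigma$ from one half of the sample, and set
$$v_j\in\arg\min_v\Big\{\tfrac12v^T\widehat\Sigma v-e_j^Tv+\lambda^2\|v\|_1^2\Big\}.\tag{4}$$
This is a variant of the columnwise programs in [5, 17]. Approximate inverses of dense matrices have been used before for debiasing [13].

From the other half, estimate the cumulants (2) of $\widetilde Z_j=v_j^T\mathbf z$ by plugging in moment estimates. Then define
$$\widehat W_j=|\hat\kappa_{jj}|^{1/2}+\max_\ell|\hat\kappa_{j\ell}|,\qquad \widehat{\mathcal I}_\infty=\{j:\widehat W_j>C_2\lambda\}.$$
The procedure runs in polynomial time and does not use $K$, $q$ or $\rho$.

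**Theorem 1.** *Let the law of $\Delta$ be arbitrary, and assume Condition 1 and $n\ge Cq^4\log p$. For suitable $C_1,C_2,C_3$, with probability at least $1-p^{-1}$,*
$$\{j:\rho_j^2\ge C_3q\lambda\}\subset\widehat{\mathcal I}_\infty\subset\mathcal I .$$
*In particular, if Condition 2 holds and $n\ge Cq^4\rho^{-8}\log p$, then $\widehat{\mathcal I}_\infty=\mathcal I$ with this probability.*

### 3.3. Screening with at most $K$ classes

To use Proposition 2, expand in multi-index notation
$$G(v)=e^{-v^T\Sigma v/2}\,Ee^{v^T\mathbf z},\qquad \nabla G(v)=\sum_\alpha\gamma_\alpha v^\alpha .$$
We use the vectors $\gamma_\alpha\in\mathbb R^p$ with $|\alpha|\in\{3,5,\ldots,2K-1\}$. Each of their entries is an explicit polynomial in moments of $\mathbf z$ of order at most $2K$, with degree, coefficients and number of terms bounded in terms of $K$. Let $\hat\gamma_\alpha$ be the plug-in estimate.

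We now apply the innovated transform to these vectors. The vector $\beta_\alpha=\Theta\gamma_\alpha$ is supported on $\mathcal I$, which is an instance of the basic identity of non-Gaussian component analysis [2]. We can thus estimate it by a Dantzig-type program [4, 7]. With $\nu=C_4\sqrt q\,\epsilon_n$, let
$$\hat\beta_\alpha\in\arg\min\{\|\beta\|_1:\|\widehat\Sigma\beta-\hat\gamma_\alpha\|_\infty\le\nu\},\qquad \widehat{\mathcal I}_K=\{j:\max_\alpha|\hat\beta_{\alpha,j}|>4\tau\sqrt q\,\nu\}.$$
We set $\hat\beta_\alpha=0$ if the program is infeasible. The procedure solves $O(p^{2K-1})$ linear programs.

**Theorem 2.** *Let $K<\infty$, and assume Conditions 1 and 2. For a suitable $C_4$, if*
$$n\ge Cq^{2K+1}\rho^{-(8-8/K)}\log p,$$
*then $\widehat{\mathcal I}_K=\mathcal I$ with probability at least $1-p^{-1}$.*

Let us compare this with the labeled theory of [8] for $K=2$. For either transform $\Omega_1\mathbf z$ or $\Omega_2\mathbf z$, let $s_1,s_2$ be the class variances of the $j$th coordinate, and put
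$$D_j=\log\{\pi s_1+(1-\pi)s_2\}-\pi\log s_1-(1-\pi)\log s_2 .$$
The hypotheses of [8, Theorem 1] imply the following. Each $j\in\mathcal I$ has $D_j$ at least a constant multiple of $n^{-\kappa_0}$ for one of the two transforms, and $\log p=O(n^{\gamma_0})$ with $\gamma_0+2\kappa_0<1$.

**Corollary 1.** *In model (1) with $K=2$, assume these hypotheses and Condition 1 with $q^5=o(n^{1-2\kappa_0-\gamma_0})$. Then for all large $n$, $\widehat{\mathcal I}_2=\mathcal I$ with probability at least $1-p^{-1}$.*

In this setting, selection consistency needs neither the labels nor the sparse precision matrices used in [8].

## 4. Optimality of label-free screening

### 4.1. Minimax sample size

Let $n_K^*$ be the smallest $n$ for which some estimator recovers $\mathcal I$ with probability at least $3/4$ in every model (1) that has at most $K$ classes and satisfies Conditions 1 and 2.

**Theorem 3.** *Let $\rho$ be smaller than a suitable constant.*

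*(a) For $2\le K<\infty$,*
$$C^{-1}\rho^{-(8-8/K)}\log p\le n_K^*\le Cq^{2K+1}\rho^{-(8-8/K)}\log p .$$

*(b) For an unrestricted number of classes,*
$$C^{-1}q^4\rho^{-8}\log p\le n_\infty^*\le Cq^4\rho^{-8}\log p .$$

Part (b) shows that fourth cumulants are rate optimal when nothing is known about the classes. No other statistic, however expensive to compute, improves the worst-case order. Part (b) remains true if the number of classes is required to be finite but is otherwise unrestricted.

### 4.2. The role of main effects

We have so far taken the classes to be centered, as in the motivating example of [8]. The next result shows that a restriction on the means cannot be avoided.

**Proposition 3.** *Replace (1) by $\mathbf z\mid\Delta\sim N(\mu_\Delta,\Sigma_\Delta)$, and let $\rho$ be smaller than a suitable constant.*

*(a) For $K=\infty$, the set $\mathcal I$ is not identifiable. For finite $K$, the minimax sample size is at least $C^{-1}\rho^{-2K}$.*

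*(b) For $K=2$, with class probabilities at least $1/12$ and $\|\mu_k\|_\infty\le1$, the minimax sample size lies between $C^{-1}\rho^{-6}$ and $Cq^6\rho^{-6}\log\{p\log(q/\rho)\}$.*

The upper bound in (b) is a consequence of Hardt and Price [11]. The lower bound refines their moment-matching argument, since one of the two mixtures must now have equal variances.

## 5. Discussion

Interaction variables can be recovered without labels, at a polynomial cost that is uniform in the number of centered Gaussian classes. The exponent of $1/\rho$ is exactly $8-8/K$.

Several questions remain. For finite $K$, Theorem 3 is sharp in $\rho$ and $p$, but we have not determined the dependence on $q$. With unequal means, we know the exponent only for $K=2$. The tuning constants are theoretical, and we have not studied the procedures numerically. Finally, normality within classes is what identifies $\mathcal I$ here, since otherwise the whole population could be declared a single class. It would be useful to find weaker assumptions that still identify it.

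## 6. Proofs of main results

### 6.1. Lemmas

**Lemma 1.** *Fix $r$, let constants depend on $r$, and suppose $n\ge C\log p$. With probability at least $1-p^{-2}$, $\|\widehat\Sigma-\Sigma\|_{\max}\le C\epsilon_n$. Moreover, consider at most $p^r$ functions of $\mathbf z$ with bounded variances, and estimate each mean by the median of $\lceil8(r+2)\log p\rceil$ block means. With probability at least $1-p^{-2}$, all errors are at most $C\epsilon_n$.*

*Proof.* The products $Z_jZ_\ell$ are uniformly sub-exponential, so the first claim follows from Bernstein's inequality. The second is standard [18]. By Chebyshev's inequality, a block mean errs by more than $C\epsilon_n$ with probability at most $1/4$. By Hoeffding's inequality, the median of $k$ blocks does so with probability at most $e^{-k/8}$. A union bound finishes the proof. ∎

**Lemma 2.** *Suppose that at least $p/2$ models $P_j$ have distinct interaction sets, and that $\mathrm{KL}(P_j\|Q)\le\delta$ for a single law $Q$. If $n\delta\le(\log p)/8$, then every estimator errs with probability at least $1/2$ under some $P_j$.*

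*Proof.* By Fano's inequality, the average error is at least $1-(n\delta+\log2)/\log(p/2)$. This is at least $1/2$ because $p\ge32$. ∎

**Lemma 3** (Hardt and Price [11]).

*(i) Let $U,U'$ be fixed sub-Gaussian variables with the same first $r$ moments, and let $\xi\sim N(0,1)$ be independent of them. As $t\to0$, the squared Hellinger distance between the laws of $\xi+tU$ and $\xi+tU'$ is $O(t^{2r+2})$.*

*(ii) Consider a mixture of two Gaussians in $\mathbb R^p$ with weights bounded away from zero and with bounded entries of the means and covariance matrices. From $O(\varepsilon^{-6}\log\{p\log(1/\varepsilon)\})$ observations, the two covariance matrices can be estimated, up to their order, within $\varepsilon$ entrywise with probability at least $3/4$.*

### 6.2. Proof of Proposition 1

We have $Ae_j=\Theta\Sigma_\Delta(\Theta-\Omega_\Delta)e_j$. If $j\notin\mathcal I$, then $\Omega_\Delta e_j$ equals a constant vector $w$. Averaging $\Sigma_\Delta w=e_j$ gives $w=\Theta e_j$, and hence $Ae_j=0$.

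For any $j$, the smallest singular value of $\Theta\Sigma_\Delta$ is at least $\tau^{-2}$. Since the mean minimizes mean squared distance,
$$E\|Ae_j\|^2\ge\tau^{-4}E\|(\Omega_\Delta-\Theta)e_j\|^2\ge\tau^{-4}\rho_j^2 .\qquad∎$$

### 6.3. Proof of Proposition 2

We may assume $\epsilon\le1$. Put $h=\epsilon^{1/(2K-2)}\le1$, so that
$$h\sqrt\epsilon=\epsilon h^{2-K}=\epsilon^{K/(2K-2)}.\tag{5}$$
The cubic $s\mapsto E\{V'(s)V(s)\}$ is bounded by $\epsilon$ on $[-1,1]$ and has leading coefficient $2Ec^2$. Therefore
$$E|c|\le C\sqrt\epsilon .\tag{6}$$

*Step 1: from moments to smooth functions.* We use polynomial interpolation, as in the moment comparison arguments of Wu and Yang [23]. For smooth $\phi$, let $|\phi|_K=\max_{1\le m\le K}\|\phi^{(m)}\|_\infty$.

Fix $|s|\le1$, and interpolate $\phi'$ at the at most $K$ values of $V(s)$, which lie in $[-4M,4M]$. The divided differences are bounded by $|\phi|_K$. By Newton's formula, the interpolant has degree at most $K-1$ and coefficients bounded by $C|\phi|_K$. The hypothesis, together with $EV'(s)=0$, gives $|E\{V'(s)\phi'(V(s))\}|\le C\epsilon|\phi|_K$. Integrating in $s$,
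$$|E\phi(V(s))-E\phi(a)|\le C\epsilon|\phi|_K\qquad(|s|\le1).\tag{7}$$

*Step 2: classes with large $b$.* Consider a value $(a_k,b_k,c_k)$ with probability $\pi_k$ and $|b_k|>h$, and let $V_k$ be the corresponding quadratic. Since $V_k(1)-V_k(-1)=4b_k$, the range of $V_k$ on $[-1,1]$ contains an open interval of length $4|b_k|/(K+1)$ that is free of values of $a$.

Take a bump function $\phi\ge0$ supported in this interval and equal to 1 at its midpoint, with $|\phi|_K\le C|b_k|^{-K}$. Apply (7) at a point $s$ where $V_k(s)$ is the midpoint. This gives $\pi_k\le C\epsilon|b_k|^{-K}$. Writing $L=\{|b|>h\}$ and using $K\ge2$, we obtain
$$h^2P(L)\le E(b^2;L)\le C\epsilon h^{2-K}.\tag{8}$$

*Step 3: classes with small $b$.* Let $S$ be the set of values of $a$. By mollifying the indicator of the $3h$-neighborhood of $S$, we obtain a smooth function $\chi$ that equals 1 within distance $2.5h$ of $S$, vanishes beyond distance $3.5h$, and satisfies $\|\chi^{(m)}\|_\infty\le Ch^{-m}$ for $m\le K$.

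Each connected component $J$ of the open $4h$-neighborhood of $S$ has length at most $8Kh$. Choose a point $x_J\in J$. Define $\phi(x)=\chi(x)(x-x_J)^2$ on each $J$, and $\phi=0$ elsewhere. Then $\phi''=2$ within distance $2h$ of $S$, and $\|\phi^{(m)}\|_\infty\le Ch^{2-m}$ for $0\le m\le K$.

The second difference
$$R=\phi(a+2b)+\phi(a-2b)-2\phi(a)$$
therefore equals $8b^2$ on $L^c$ and is at least $-Ch^2$ on $L$. Also, $|\phi(V(\pm1))-\phi(a\pm2b)|\le Ch|c|$. So (6) and (7) give $ER\le C(h\sqrt\epsilon+\epsilon h^{2-K})$, and hence
$$8E(b^2;L^c)\le C\{h\sqrt\epsilon+\epsilon h^{2-K}+h^2P(L)\}.$$
Combining this with (8) and (5) proves the proposition. ∎

### 6.4. Proof of Theorem 1

By Lemma 1, we can choose $C_1\ge1$ so that $\|\widehat\Sigma-\Sigma\|_{\max}\le\lambda^2$ with probability at least $1-p^{-2}$. We work on this event. The assumption on $n$ ensures that $q\lambda\le1$.

Comparing the objective (4) at $v_j$ with its value at zero gives
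$$\tau^{-1}\|v_j\|^2+\lambda^2\|v_j\|_1^2\le2\|v_j\| .$$
Hence $\|v_j\|\le2\tau$ and $\lambda\|v_j\|_1\le\sqrt\tau$. The optimality conditions for (4) give $\|\widehat\Sigma v_j-e_j\|_\infty\le2\lambda^2\|v_j\|_1$. So $u_j=\Sigma v_j$ satisfies
$$\|u_j\|\le2\tau^2,\qquad\|u_j-e_j\|_\infty\le3\sqrt\tau\,\lambda,\qquad\|(u_j-e_j)_{\mathcal I}\|\le C\sqrt q\,\lambda .\tag{9}$$

Now condition on the first half of the sample. The variables $\widetilde Z_j$ have bounded eighth moments. By Lemma 1, $\max_{j,\ell}|\hat\kappa_{j\ell}-\kappa_{j\ell}|\le C\epsilon_n$ with probability at least $1-p^{-2}$. On this event, $W_j=\kappa_{jj}^{1/2}+\max_\ell|\kappa_{j\ell}|$ satisfies
$$\max_j|\widehat W_j-W_j|\le C\lambda .\tag{10}$$

Suppose that $j\notin\mathcal I$. Since $A$ is supported on $\mathcal I\times\mathcal I$, (9) gives $|B_{jj}|\le Cq\lambda^2$, $B_{j\ell}^2\le Cq\lambda^2$ and $|B_{\ell\ell}|\le C$ for every $\ell$. By (2), $W_j\le Cq\lambda^2\le C\lambda$. In view of (10), $j\notin\widehat{\mathcal I}_\infty$ once $C_2$ is large enough.

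Suppose that $j\in\mathcal I$. By Proposition 1, some $\ell\in\mathcal I$ has $EA_{j\ell}^2\ge\tau^{-4}\rho_j^2/q$. By (9),
$$|B_{j\ell}-A_{j\ell}|\le|(u_j-e_j)^TAu_\ell|+|e_j^TA(u_\ell-e_\ell)|\le C\sqrt q\,\lambda .$$
Since $\kappa_{\ell\ell}\le C$, inequality (3) yields
$$CW_j\ge EB_{j\ell}^2\ge\tfrac12\tau^{-4}\rho_j^2/q-Cq\lambda^2 .$$
By (10), $\widehat W_j\ge C^{-1}\rho_j^2/q-C\lambda$. This exceeds $C_2\lambda$ when $\rho_j^2\ge C_3q\lambda$ and $C_3$ is large enough.

Finally, $n\ge Cq^4\rho^{-8}\log p$ implies $\rho^2\ge C_3q\lambda$, which gives the last assertion. ∎

### 6.5. Proofs of Theorem 2 and Corollary 1

With $u=\Sigma v$, model (1) gives $G(v)=E\exp(u^TAu/2)$. Thus $\Theta\nabla G(v)=E\{\exp(u^TAu/2)Au\}$. Comparing homogeneous parts,
$$\sum_{|\alpha|=2m+1}\beta_\alpha v^\alpha=\frac{1}{2^mm!}E\{(u^TAu)^mAu\}.\tag{11}$$
So each $\beta_\alpha$ is supported on $\mathcal I$.

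For $m\le K-1$, the right side of (11) is bounded on the unit ball of $v$. The coefficient $\beta_\alpha$ is determined by the restriction of this polynomial to at most $2K-1$ coordinates. Taking inner products with unit vectors and using equivalence of norms on polynomials of bounded degree in that many variables, we get $\|\beta_\alpha\|\le C$. Hence $\|\beta_\alpha\|_1\le C\sqrt q$.

*Estimation error.* By Lemma 1, for large enough $C_4$, with probability at least $1-p^{-1}$,
$$\|\widehat\Sigma-\Sigma\|_{\max}\|\beta_\alpha\|_1+\|\hat\gamma_\alpha-\gamma_\alpha\|_\infty\le\nu\qquad\text{for all }\alpha\text{ used}.$$
On this event $\beta_\alpha$ is feasible, so $\|\hat\beta_\alpha\|_1\le\|\beta_\alpha\|_1$. The error $x=\hat\beta_\alpha-\beta_\alpha$ then satisfies $\|x\|_1\le2\|x_{\mathcal I}\|_1\le2\sqrt q\|x\|$ and $\|\Sigma x\|_\infty\le2\nu$. It follows that $\tau^{-1}\|x\|^2\le x^T\Sigma x\le4\sqrt q\,\nu\|x\|$, that is,
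$$\|\hat\beta_\alpha-\beta_\alpha\|\le4\tau\sqrt q\,\nu .\tag{12}$$
In particular, $\widehat{\mathcal I}_K\subset\mathcal I$.

*Signal.* Let $j\in\mathcal I$. The matrix $E\{(Ae_j)(Ae_j)^T\}$ has rank at most $K$ and trace at least $\tau^{-4}\rho^2$. So some unit vector $w$ satisfies $E(w^TAe_j)^2\ge\tau^{-4}\rho^2/K$.

Apply Proposition 2 to $V(s)=(w+se_j)^TA(w+se_j)$. It yields $|s|\le1$ and $1\le m\le K-1$ such that $y=w+se_j$ satisfies
$$|E\{(y^TAy)^me_j^TAy\}|\ge C^{-1}\rho^{4-4/K}.$$
Let $v$ be supported on $\mathcal I$, with $v_{\mathcal I}=(\Sigma_{\mathcal I\mathcal I})^{-1}y_{\mathcal I}$. Then $\Sigma v$ agrees with $y$ on $\mathcal I$, and $\|v\|_1\le2\tau\sqrt q$. Since $\sum_{|\alpha|=2m+1}|v^\alpha|\le\|v\|_1^{2m+1}$, identity (11) gives
$$\max_\alpha|\beta_{\alpha,j}|\ge C^{-1}q^{-(2K-1)/2}\rho^{4-4/K}.$$
Under the assumption on $n$, the right side exceeds $8\tau\sqrt q\,\nu=8\tau C_4q\epsilon_n$. By (12), $j\in\widehat{\mathcal I}_K$. This proves Theorem 2.

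For Corollary 1, write $\Omega=\Omega_2-\Omega_1$. For the transform $\Omega_1\mathbf z$, we have $s_1,s_2\ge\tau^{-3}$ and, as in [8], $s_2-s_1=(\Omega\Sigma_2\Omega-\Omega)_{jj}$. Hence $|s_2-s_1|\le C\|\Omega e_j\|$. A second-order expansion of the logarithm gives
$$D_j\le C\pi(1-\pi)(s_2-s_1)^2\le C\rho_j^2 .$$
The other transform is symmetric. So Condition 2 holds with $\rho^2$ of order $n^{-\kappa_0}$. Then $q^5\rho^{-4}\log p=o(n)$, and Theorem 2 applies. ∎

### 6.6. Proof of Theorem 3

The upper bounds are Theorems 1 and 2.

**Lower bound in (a).** Let $f_{a,b,c}$ be the centered bivariate normal density with variances $1+a$ and $1+c$ and covariance $b$. For $(a,b,c)$ near zero, $f_{a,b,c}(x)\ge C^{-1}e^{-0.6\|x\|^2}$. Its partial derivatives in $(a,b,c)$ of order at most $K+4$ are bounded by $Ce^{-0.4\|x\|^2}$.

In this part, $O(r)$ denotes a function bounded by $Cre^{-0.4\|x\|^2}$. If two mixtures of these densities differ by $O(r)$, then their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is at most $Cr^2$.

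The characteristic function shows that $\partial_b^2f=4\partial_a\partial_cf$. Put $g(a)=\partial_cf_{a,0,0}$. Choose numbers $d_0,\ldots,d_{K-2}$ such that $F'(0)=\sum_id_iF(i)$ for every polynomial $F$ of degree at most $K-2$. Taylor's theorem gives
$$g'(0)=h^{-1}\sum_{i=0}^{K-2}d_i\,g(ih)+O(h^{K-2}).\tag{13}$$
For $K=2$ we have $d_0=0$, and (13) is trivial.

Set
$$b=\sqrt{2K}\,\rho,\qquad h=b^{2/K},\qquad c_i=-4b^2d_i/h .$$
All of these tend to zero with $\rho$. Let $P$ be the equally weighted mixture of the $K$ classes with parameters
$$(0,b,c_0/2),\qquad(0,-b,c_0/2),\qquad(ih,0,c_i)\quad(1\le i\le K-2).$$
Let $Q$ be the same mixture with the last two parameters of every class set to zero.

Odd powers of $b$ cancel between the first two classes. Identifying laws with their densities and using (13),
$$K(P-Q)=4b^2g'(0)+\sum_{i=0}^{K-2}c_i\,g(ih)+O(b^4/h^2)=O(b^2h^{K-2}+b^4/h^2)=O(b^{4-4/K}).$$
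Thus $\mathrm{KL}(P\|Q)\le C\rho^{8-8/K}$.

Under $P$, the off-diagonal entry of the precision matrix takes opposite values, of absolute value at least $b/2$, in the first two classes. It vanishes in the others. Both variables therefore have squared strength at least $b^2/(2K)=\rho^2$.

For $j\ge2$, let $P_j$ give $(Z_1,Z_j)$ the law $P$, with the other coordinates independent standard normal. Its interaction set is $\{1,j\}$. Under $Q$, the second coordinate is an independent standard normal, so the same embedding of $Q$ does not depend on $j$. Lemma 2 now proves the bound.

**Lower bound in (b).** Let $d=q-1$ and $\eta=C_5\rho^2/d$, with $C_5$ chosen below. By taking $\rho$ small, we can make $\eta d$ smaller than any given constant. In particular, we assume $\eta d\le1/64$.

*Step 1: construction.* Let $\psi(a)=(a-1)(2-a)$ on $[1,2]$, so that $0\le\psi\le1/4$, $|\psi'|\le1$ and $\int_1^2\psi'=0$. With $\varphi$ the standard normal density, let $(a,Y)$ have density
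$$N^{-1}\varphi(y)\exp\{\eta y^2\psi'(a)\}\qquad\text{on }[1,2]\times\mathbb R .$$
The normalizing constant $N=\int_1^2\{1-2\eta\psi'(a)\}^{-1/2}da$ satisfies $1\le N\le1+C\eta^2$. Given $(a,Y)$, draw independent vectors $b\sim N(0,\eta\psi(a)I_d)$ and $\xi\sim N(0,I_d)$, and set
$$X=bY+\sqrt a\,\xi .$$
Given the label $\Delta=(a,b)$, the vector $(X,Y)$ is centered Gaussian with precision matrix
$$\begin{pmatrix}a^{-1}I_d&-b/a\\-b^T/a&1-2\eta\psi'(a)+\|b\|^2/a\end{pmatrix}.\tag{14}$$
Let $P$ be the law of $(X,Y)$. We show that under $P$, the variable $Y$ is nearly standard normal and nearly independent of $X$.

*Step 2: divergence.* Given $(a,Y)$, we have $X\sim N(0,TI_d)$ with $T=a+\eta\psi(a)Y^2$. Let $\mathcal F=\{\eta Y^2\le1/2\}$ and $\delta_1=P(\mathcal F^c)$. Since $\operatorname{var}(Y\mid a)\le2$, we have $\delta_1\le2e^{-1/(8\eta)}$.

When $\eta y^2\le1/2$, the map $a\mapsto a+\eta\psi(a)y^2$ is an increasing bijection of $[1,2]$. Its derivative is $1+x$, where $x=\eta y^2\psi'(a)\in[-1/2,1/2]$. Conditionally on $\mathcal F$, the density of $(T,Y)$ with respect to $\mathrm{Unif}[1,2]\otimes N(0,1)$ is therefore
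$$\Lambda=\frac{e^x}{(1+x)N(1-\delta_1)}\quad\text{if }\eta y^2\le1/2,\qquad \Lambda=0\quad\text{otherwise}.$$
The first-order terms in $x$ cancel, so $|\Lambda-1|\le C\eta^2(1+y^4)$ in the first case. The same bound holds in the second case, where $4\eta^2y^4>1$.

Let $R_0=\int_1^2N(0,tI_d)\,dt$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence and applying the data processing inequality,
$$\mathrm{KL}\{P(\cdot\mid\mathcal F)\,\|\,R_0\otimes N(0,1)\}\le C\eta^4 .$$
On $\mathcal F^c$, we apply the chain rule to $(a,Y,X)$. Using $1\le T\le2+\eta Y^2$ and $d\le1/\eta$,
$$\begin{aligned}\delta_1\mathrm{KL}\{P(\cdot\mid\mathcal F^c)\,\|\,N(0,I_{d+1})\}&\le\delta_1\log(1/\delta_1)+E(\eta Y^2+dT;\mathcal F^c)\\&\le\delta_1\log(1/\delta_1)+C\eta^{-1}\delta_1^{1/2}\le C\eta^4 .\end{aligned}$$
Put $Q=\{(1-\delta_1)R_0+\delta_1N(0,I_d)\}\otimes N(0,1)$. By joint convexity, $\mathrm{KL}(P\|Q)\le C\eta^4$.

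*Step 3: truncation.* To enforce the eigenvalue bounds, condition the label on $\mathcal E=\{\|b\|\le1/8\}$, and call the resulting mixture $P_*$. On $\mathcal E$, the matrix (14) is within $1/4$ of $\operatorname{diag}(a^{-1}I_d,1)$ in spectral norm. Its eigenvalues thus lie in $[1/4,5/4]$. By Markov's inequality,
$$\delta_2:=P(\mathcal E^c)\le P\{\chi_d^2>1/(16\eta)\}\le2^{d/2}e^{-1/(64\eta)}\le e^{-1/(128\eta)} .$$
Any mixture $P=\sum_iw_iP_i$ satisfies
$$\sum_iw_i\mathrm{KL}(P_i\|Q)=\mathrm{KL}(P\|Q)+\sum_iw_i\mathrm{KL}(P_i\|P)\le\mathrm{KL}(P\|Q)+\sum_iw_i\log(1/w_i).$$
Applying this to the partition $\{\mathcal E,\mathcal E^c\}$ gives $\mathrm{KL}(P_*\|Q)\le C\eta^4$.

*Step 4: signal.* Given $\mathcal E$, the law of $a$ tends to the uniform law in total variation as $\eta\to0$. By (14), each coordinate of $X$ has squared strength at least $\operatorname{var}(1/a\mid\mathcal E)\ge C^{-1}$.

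Next, $E(b/a\mid\mathcal E)=0$ by symmetry. Also, $E\|b\|^2\ge C^{-1}\eta d$, while the Cauchy–Schwarz inequality gives $E(\|b\|^2;\mathcal E^c)\le C\eta d\,\delta_2^{1/2}$. So $Y$ has squared strength at least $E(\|b\|^2/a^2\mid\mathcal E)\ge C^{-1}\eta d$, with an absolute constant. For large $C_5$ and small $\rho$, all $q$ strengths are at least $2\rho$.

For $j>d$, let $P_j$ give $(Z_1,\ldots,Z_d,Z_j)$ the law $P_*$, with the other coordinates independent standard normal. The interaction sets are distinct, and the embedding of $Q$ does not depend on $j$. Lemma 2 gives
$$n_\infty^*\ge C^{-1}\eta^{-4}\log p\ge C^{-1}q^4\rho^{-8}\log p .$$

Finally, the label ranges over a compact set. Rounding it to a fine finite grid changes the strengths, and the law of $n$ observations in total variation, by arbitrarily little. The bound therefore also holds over finite mixtures. ∎

### 6.7. Proof of Proposition 3

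For the lower bounds, we specify $Z_1$ and let the other coordinates be independent standard normal. We use the fact that two laws at squared Hellinger distance $H^2$ cannot be distinguished with error probabilities at most $1/4$ unless $n\ge C^{-1}H^{-2}$.

**(a)** Let $U\sim\frac12\delta_0+\frac12N(0,1)$, where $\delta_0$ is the point mass at zero. Then $\xi+tU$ has law $\frac12N(0,1)+\frac12N(0,1+t^2)$, a two-class model with $\rho_1\asymp t^2$. The same law is a mixture of the classes $N(tU,1)$, for which $\mathcal I=\varnothing$. This proves nonidentifiability.

For finite $K$, Gaussian quadrature provides a $K$-point variable $U'$ with the same first $2K-1$ moments as $U$. The model $\xi+tU'$ has $K$ classes and no interaction. By Lemma 3(i), $H^2=O(t^{4K})=O(\rho^{2K})$.

**(b)** Let $U$ be the equally weighted mixture of $N(1,s-1+\theta)$ and $N(-1,s-1-\theta)$, where $\theta>0$ is chosen below and $s$ is a large constant. Its cumulant generating function is $\log\cosh(x+\theta x^2/2)+(s-1)x^2/2$. Its first five cumulants are therefore
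$$0,\qquad s,\qquad3\theta,\qquad3\theta^2-2,\qquad-20\theta .$$

For $\omega>0$, let $W$ be the mean-zero variable supported on the two roots of $w^2=(3\theta/\omega)w+\omega$. Let $U'$ be the sum of $W$ and an independent $N(0,s-\omega)$ variable. The first five cumulants of $U'$ are
$$0,\qquad s,\qquad3\theta,\qquad9\theta^2/\omega-2\omega^2,\qquad27\theta^3/\omega^2-24\omega\theta .$$

The fifth cumulants agree if $\theta^2=\omega^2(24\omega-20)/27$. The fourth then agree if
$$\omega(3-\omega)(12\omega-10)-9(\omega^2-1)=0 .$$
The left side equals $1$ at $\omega=2$ and $-72$ at $\omega=3$, so there is a root in $(2,3)$. The product of the two probabilities of $W$ is $\omega/(9\theta^2/\omega^2+4\omega)>1/12$, so each exceeds $1/12$.

Now $\xi+tU$ has $\rho_1\asymp t^2$, whereas $\xi+tU'$ has no interaction. Lemma 3(i) gives $H^2=O(t^{12})=O(\rho^6)$, which proves the lower bound.

For the upper bound, apply Lemma 3(ii) with $\varepsilon=\rho/(8\tau^2q)$. Report the interaction set of any admissible model whose covariance matrices are within $\varepsilon$ of the estimates, entrywise and up to order. With probability at least $3/4$, the true model is one such model.

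Consider two such models, and let $S$ be the union of their interaction sets, so that $|S|\le2q$. In each model, the two precision matrices agree outside $S\times S$. The Schur complement formula then gives
$$(\Omega_2-\Omega_1)_{SS}=(\Sigma_{2,SS})^{-1}-(\Sigma_{1,SS})^{-1}.$$
After aligning labels, the matrices $\Omega_2-\Omega_1$ of the two models differ by at most $8\tau^2q\varepsilon=\rho$ in spectral norm. Every nonzero column of either matrix has norm at least $2\rho$. Hence the two interaction sets coincide. ∎
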